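# Optimal total complexity of linearized $\ell_q$ penalty methods for nonconvex optimization with nonlinear equality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth nonconvex problems with nonlinear equality constraints, whose violation and smoothness are measured in the $\ell_q$ norm, $q\in[1,2]$. We determine how the total number of function evaluations and Jacobian–vector products depends on $q$, uniformly in the numbers of variables and constraints. From a feasible starting point and without a constraint qualification, the deterministic complexity of finding an $\epsilon$-first-order solution is $\Theta(\epsilon^{-3-1/q})$. The upper bound is attained by a linearized $\ell_q$ penalty method in which each constraint accumulates its own smoothing parameter. The lower bound holds for all deterministic algorithms. The dependence on $q$ is a nonlinear effect, absent from our upper bound for affine constraints. Under a condition weaker than uniform LICQ, the same method needs $\mathcal O(\epsilon^{-2})$ outer iterations and $\mathcal O(\epsilon^{-5/2})$ products for every $q$.

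**Keywords:** nonconvex optimization, nonlinear equality constraints, $\ell_q$ penalty, adaptive smoothing, lower complexity bounds.

**Mathematics Subject Classification (2020):** 68Q25, 90C30, 90C60.

## 1. Introduction

Models in control and learning often have so many nonlinear equality constraints that the Jacobian can only be multiplied by vectors. A penalty method must combine these constraints through a norm, usually $\ell_1$ or $\ell_2$. This paper determines what that choice costs.

*Related work:* Cartis, Gould and Toint [2] proved an $\mathcal O(\epsilon^{-2})$ evaluation bound for an exact penalty method with bounded penalty parameter. Drusvyatskiy and Paquette [3] also counted the work spent on the linearized subproblems. Lin, Ma and Xu [4] obtained total complexity $\tilde{\mathcal O}(\epsilon^{-3})$ under a regularity condition and $\tilde{\mathcal O}(\epsilon^{-4})$ from a feasible point without it; see also [5, 6]. Recently, Zuo, Lin, Liu and Xu [7] reached $\mathcal O(\epsilon^{-2})$ evaluations and $\tilde{\mathcal O}(\epsilon^{-5/2})$ products under local regularity, using a smoothed Euclidean penalty and allowing a convex regularizer.

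Our starting point is the paper of El Bourkhissi and Necoara [1], who linearize the penalty $f+\frac\rho q\|F\|_q^q$ with $q\in(1,2]$. Under the linear independence constraint qualification (LICQ), they obtain $\mathcal O(\epsilon^{-2-(q-1)/q})$ outer iterations and state the total bound
$$\mathcal O\big(\epsilon^{-2-\frac{q-1}{q}-\frac1{3q-2}}\big).$$
This exponent is smallest at an intermediate $q$, which raises the question of the true dependence on $q$. Their constants contain powers of the number $m$ of constraints. So do the bounds of Xin and Deng [8] for convex $\ell_q$ regression, which are optimal in terms of the spectral norm.

For fixed $m$ all norms are equivalent, so $q$ cannot change the optimal exponent. We therefore ask for bounds uniform in $m$, with all constraint data measured in $\ell_q$. We know of no earlier tight bound of this kind for nonlinear constraints and $q<2$.

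*Contributions:* Our main results are the following.

(i) We propose a self-smoothing linearized $\ell_q$ penalty method. Without a constraint qualification, it reaches stationarity $\epsilon_1$ and violation $\epsilon_2$ in
$$\mathcal O\big(\epsilon_1^{-3/2-1/q}\,\epsilon_2^{-3/2}\big)$$
oracle calls, with no logarithm and no dependence on the dimensions.

(ii) We prove a matching lower bound for every deterministic algorithm when $\epsilon_2\le\epsilon_1$. For equal tolerances the optimal exponent is therefore $3+1/q$, which increases from $7/2$ at $q=2$ to $4$ at $q=1$. The main difficulty in both bounds is the case $q<2$.

(iii) Under a condition implied by uniform LICQ, the method has outer exponent $2$ and total exponent $5/2$. This improves both exponents of [1] for every $q\in(1,2]$ and removes the factors of $m$.

Several ingredients have precedents. Separate smoothing parameters for the constraints appear in [9]. Our update of them follows AdaGrad [10], and Lemma 1 is a pathwise square-function inequality in the spirit of [11]. For a fixed matrix, Lemma 2 is the Gaussian argument behind the little Grothendieck theorem [12]. Restarting momentum and returning an average is inspired by [13]. The lower bound uses zero-chains and resisting rotations [14, 15], and the insertion of long linear paths into a nonconvex chain [16, 17]. The new elements are a smoothing that is carried from one Jacobian to the next, and a hard instance in which the large part of the Jacobian travels through the constraints.

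Section 2 states the problem, Section 3 describes the method and Section 4 analyzes it. Section 5 proves the lower bound. All lemmas are proved in the Appendix.

## 2. Problem formulation and preliminaries

Let $f:\mathbb R^n\to\mathbb R$ and $F:\mathbb R^n\to\mathbb R^m$ be continuously differentiable, and consider
$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad F(x)=0. \tag{1}$$
Fix $q\in[1,2]$, with conjugate exponent $q^*$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $J_F$ for the Jacobian, and $\|A\|_{2\to q}=\max_{\|v\|\le1}\|Av\|_q$. Squares and square roots of vectors are taken componentwise. The starting point is $x_0$.

**Assumption 1.** There is $\Delta>0$ such that $f(x)\ge f(x_0)-\Delta$ for all $x$.

**Assumption 2.** There are $L_f,M_F>0$ and $L_F\ge0$ such that, for all $x,x'$,
$$\|\nabla f(x)-\nabla f(x')\|\le L_f\|x-x'\|,$$
$$\|J_F(x)\|_{2\to q}\le M_F,\qquad \|J_F(x)-J_F(x')\|_{2\to q}\le L_F\|x-x'\|.$$

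These bounds are global, whereas [1] imposes Euclidean bounds on a compact set assumed to contain the iterates. The next assumption is used only in Corollary 2.

**Assumption 3.** There are $M_f,\sigma>0$ such that, whenever $\|F(x)\|_q\le1$, we have $\|\nabla f(x)\|\le M_f$ and some $s$ satisfies
$$\|s\|\le\|F(x)\|_q/\sigma,\qquad \|F(x)+J_F(x)s\|_q\le\tfrac12\|F(x)\|_q .$$

**Remark 1.** If $J_F(x)$ has full row rank and singular values at least $\sigma$, one can take $s=-J_F(x)^+F(x)$. Assumption 3 also allows redundant constraints.

**Definition 1.** A point $\hat x$ is an *$(\epsilon_1,\epsilon_2)$-first-order solution* of (1) if some $\hat\lambda\in\mathbb R^m$ satisfies
$$\|\nabla f(\hat x)+J_F(\hat x)^T\hat\lambda\|\le\epsilon_1,\qquad \|F(\hat x)\|_q\le\epsilon_2 .$$
When both tolerances equal $\epsilon$, we call it an $\epsilon$-first-order solution.

An *oracle call* takes any $(x,v,y)\in\mathbb R^n\times\mathbb R^n\times\mathbb R^m$ and returns
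$$f(x),\quad\nabla f(x),\quad F(x),\quad J_F(x)v,\quad J_F(x)^Ty .$$
Total complexity is the number of calls, with arbitrary computation allowed between them. We denote by $\mathcal C_q$ the class of problems, of all dimensions, with $x_0=0$ and $F(0)=0$ that satisfy Assumptions 1 and 2 with $\Delta=L_f=M_F=L_F=1$.

## 3. A self-smoothing linearized $\ell_q$ penalty method

Fix $\mu>0$. For a vector $V\in\mathbb R^m_+$ of smoothing parameters, define
$$h_V(u)=\Big(\mu^q+\sum_{i=1}^m(u_i^2+V_i)^{q/2}\Big)^{1/q},\qquad E(V)=9\mu^{1-q}\sum_{i=1}^mV_i^{q/2},$$
$$H_V(u)=h_V(u)-E(V),\qquad y_V(u)_i=h_V(u)^{1-q}\,u_i\,(u_i^2+V_i)^{q/2-1},$$
where $y_V(u)_i=0$ if $u_i=V_i=0$. Near the origin, $H_0(u)$ behaves like $\mu+\mu^{1-q}\|u\|_q^q/q$, which is the penalty of [1] up to a constant. Far from the origin it grows like the exact penalty $\|u\|_q$.

Part (iii) below replaces the descent lemma. It has no curvature term, because increasing $V$ pays for the curvature.

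**Lemma 1 [Descent].** For all $V\ge0$ and $u,u',d\in\mathbb R^m$:

(i) $H_V$ is convex and $1$-Lipschitz in $\ell_q$, $y_V(u)\in\partial H_V(u)$, and $\|y_V(u)\|_{q^*}\le1$;

(ii) $\|u\|_q-E(V)\le H_V(u)\le\|u\|_q+\mu$ and $H_0(u)\le H_V(u)+E(V)$;

(iii) $H_{V+d^2}(u+d)\le H_V(u')+\langle y_V(u),u+d-u'\rangle$.

The smoothing error $E(V)$ is controlled by the length of the path along which the Jacobian is evaluated.

**Lemma 2 [Growth of $V$].** Let Assumption 2 hold. Given points $p_1,\dots,p_l$ and vectors $d_1,\dots,d_l$ in $\mathbb R^n$, put $\Lambda=\sum_{t<l}\|p_{t+1}-p_t\|$ and $V=\sum_t(J_F(p_t)d_t)^2$. Then
$$\sum_iV_i^{q/2}\le(3M_F)^q\,\min\Big\{m,\,1+\frac{L_F\Lambda}{M_F}\Big\}^{1-q/2}\Big(\sum_t\|d_t\|^2\Big)^{q/2}.$$

Given a penalty parameter $\rho>0$ and a tolerance $\epsilon>0$, set
$$L=L_f+\rho L_F,\qquad \delta=\rho\mu,\qquad \kappa=\min\Big\{m,\,1+\frac{4L_F\delta}{M_F\epsilon}\Big\},$$
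$$T=\Big\lceil54M_F\sqrt{\frac{\rho}{L\mu}}\;\kappa^{1/q-1/2}\Big\rceil,\qquad \nu=\frac{\epsilon}{2LT}. \tag{2}$$

**Algorithm 1** (self-smoothing linearized $\ell_q$ penalty method).

Set $V=0$. For $k=0,1,\dots$:

1. Put $g=\nabla f(x_k)$, $J=J_F(x_k)$ and $s_0=v_0=0$.
2. For $t=0,1,\dots$, compute
$$\lambda_t=\rho\,y_V\big(F(x_k)+J(s_t+v_t)\big),\qquad d_t=-\frac{g+J^T\lambda_t}{2LT^2},$$
$$v_{t+1}=v_t+d_t,\qquad s_{t+1}=s_t+v_{t+1},\qquad V\leftarrow V+(Jd_t)^2,$$
until $\|v_{t+1}\|\ge\nu$ or $t+1=T$. Let $\bar t$ be the last value of $t+1$.
3. If $\|v_{\bar t}\|<\nu$ and $E(V)\le\mu/2$, return
$$\hat x=x_k+\frac1T\sum_{t=1}^Ts_t,\qquad \hat\lambda=\frac1T\sum_{t=0}^{T-1}\lambda_t .$$
4. Set $x_{k+1}=x_k+s_{\bar t}$. If $E(V)>\mu/2$, reset $V=0$.

The vectors $Js_t$ and $Jv_t$ are updated from $Jd_t$. An inner step therefore needs two products and $\mathcal O(m+n)$ further operations, and an outer iteration needs at most $2T+1$ oracle calls. Momentum restarts at every linearization, while $V$ is kept until its error becomes too large.

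## 4. Convergence analysis

Our Lyapunov function is
$$Q(x,V)=f(x)+\rho H_V(F(x)).$$
Let $Q_k$ be its value at the start of outer iteration $k$. Within that iteration, let $V^t$ be the value of $V$ after $t$ inner steps, and put
$$z_t=F(x_k)+Js_t,\qquad \bar Q_t=f(x_k)+\langle g,s_t\rangle+\rho H_{V^t}(z_t).$$

**Lemma 3.** Under Assumption 2, for $0\le t\le\bar t$,
$$\bar Q_t\le Q_k-LT^2\Big(\|v_t\|^2+\sum_{j<t}\|d_j\|^2\Big),\qquad Q(x_k+s_t,V^t)\le\bar Q_t+\frac L2\|s_t\|^2 .$$

A reset may increase $Q$. The choice of $T$ ensures that the preceding decrease covers this increase.

**Lemma 4.** Let Assumption 2 hold and $\epsilon^2\le L\delta$. If outer iteration $k$ is reached, then $Q_k\le Q_0-k\epsilon^2/(24L)$.

### 4.1. Finite termination

**Theorem 1.** Let Assumptions 1 and 2 hold, $\|F(x_0)\|_q\le\mu$ and $\epsilon^2\le L\delta$. Then Algorithm 1 stops within $1+24L(\Delta+3\delta)/\epsilon^2$ outer iterations. Its output satisfies $\|\hat\lambda\|_{q^*}\le\rho$ and
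$$\|\nabla f(\hat x)+J_F(\hat x)^T\hat\lambda\|\le\tfrac32\epsilon, \tag{3}$$
$$\|F(\hat x)\|_q\le\Delta/\rho+3\mu, \tag{4}$$
$$\rho\|F(\hat x)\|_q-\langle\hat\lambda,F(\hat x)\rangle\le3\delta. \tag{5}$$

*Proof.* Every outer iteration starts with $E(V)\le\mu/2$. Lemma 1(ii) gives $Q_0\le f(x_0)+2\delta$ and $Q_k\ge f(x_0)-\Delta-\delta/2$. The iteration bound follows from Lemma 4.

Consider the last outer iteration and write $\bar s=\hat x-x_k$. In this iteration $\bar t=T$, and for all $t\le T$,
$$\|v_t\|<\nu,\qquad\|s_t\|\le T\nu=\frac{\epsilon}{2L},\qquad E(V^t)\le\frac\mu2 .$$
Lemma 1(i) gives $\|\hat\lambda\|_{q^*}\le\rho$, so $\nabla f+J_F^T\hat\lambda$ is $L$-Lipschitz. At $x_k$ it equals $-2LTv_T$, whose norm is below $\epsilon$. This proves (3).

By Lemmas 1(ii), 3 and 4,
$$f(x_k)+\langle g,s_t\rangle+\rho\|z_t\|_q\le Q_0+\delta/2 .$$
Average over $t=1,\dots,T$, use convexity, and add the linearization error $L\|\bar s\|^2/2\le\delta/8$. We obtain $f(\hat x)+\rho\|F(\hat x)\|_q\le f(x_0)+3\delta$, which implies (4).

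Lemma 1(iii) with $u'=0$, together with (ii), gives
$$\rho\|z_{t+1}\|_q\le\tfrac32\delta+\langle\lambda_t,z_{t+1}\rangle .$$
Put $\bar z=F(x_k)+J\bar s$. Averaging and using $\sum_t(s_{t+1}-\bar s)=0$, we get
$$\rho\|\bar z\|_q-\langle\hat\lambda,\bar z\rangle\le\tfrac32\delta-2LT\sum_{t=0}^{T-1}\langle d_t,s_{t+1}-\bar s\rangle .$$
By summation by parts, the last sum equals
$$\langle v_T,s_T-\bar s\rangle-\sum_{t=1}^{T-1}\langle v_t,v_{t+1}\rangle,$$
whose absolute value is at most $2T\nu^2$. The right-hand side is therefore at most $\frac32\delta+\epsilon^2/L\le\frac52\delta$. Replacing $\bar z$ by $F(\hat x)$ changes the left-hand side by at most $\rho L_F\|\bar s\|^2\le\delta/4$. This proves (5). ∎

### 4.2. Global convergence rates

**Corollary 1 [No constraint qualification].** Let Assumptions 1 and 2 hold and $\|F(x_0)\|_q\le\epsilon_2/4$. Choose $\mu=\epsilon_2/4$, $\rho=\Delta/\mu$ and $\epsilon=2\epsilon_1/3$, so that $L=L_f+4L_F\Delta/\epsilon_2$. If $\epsilon_1^2\le L\Delta$, Algorithm 1 returns an $(\epsilon_1,\epsilon_2)$-first-order solution within $\mathcal O(L\Delta/\epsilon_1^2)$ outer iterations and
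$$\mathcal O\left(\frac{L\Delta}{\epsilon_1^2}\left[1+\frac{M_F}{\epsilon_2}\sqrt{\frac\Delta L}\,\min\Big\{m,\,1+\frac{L_F\Delta}{M_F\epsilon_1}\Big\}^{1/q-1/2}\right]\right) \tag{6}$$
oracle calls, with absolute implied constants. On $\mathcal C_q$, for $\epsilon_1,\epsilon_2\le1$, this is $\mathcal O(\epsilon_1^{-3/2-1/q}\epsilon_2^{-3/2})$.

*Proof.* Here $\delta=\Delta$. Apply (3) and (4), and multiply the number of outer iterations by $2T+1$. ∎

**Corollary 2 [Regular constraints].** Let Assumptions 1–3 hold and $\rho=\max\{2\Delta,4(M_f+1)/\sigma\}$. Let $\epsilon_1\le\min\{1,L\rho/6\}$, $\mu=\epsilon_1/12$, $\epsilon=2\epsilon_1/3$ and $\|F(x_0)\|_q\le\mu$. Then Algorithm 1 returns an $\epsilon_1$-first-order solution within $\mathcal O(\epsilon_1^{-2})$ outer iterations and $\mathcal O(\epsilon_1^{-5/2})$ oracle calls. The implied constants depend only on those in Assumptions 1–3.

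*Proof.* Theorem 1 applies, and (4) gives $\|F(\hat x)\|_q\le1$. Take $s$ from Assumption 3 at $\hat x$. By (3),
$$\begin{aligned}\langle\hat\lambda,F(\hat x)\rangle&=\langle\hat\lambda,F(\hat x)+J_F(\hat x)s\rangle-\langle J_F(\hat x)^T\hat\lambda,s\rangle\\&\le\Big(\frac\rho2+\frac{M_f+1}{\sigma}\Big)\|F(\hat x)\|_q\le\frac{3\rho}4\|F(\hat x)\|_q .\end{aligned}$$
Now (5) yields $\|F(\hat x)\|_q\le12\mu=\epsilon_1$. Finally, $\kappa=\mathcal O(1)$, so $T=\mathcal O(\epsilon_1^{-1/2})$. ∎

**Remark 2.** The exponent $q$ enters (6) only through the last factor, which equals $1$ for affine constraints. The quantity $L_F\Delta/(M_F\epsilon_1)$ counts how often the Jacobian can change completely along a path of length $\Delta/\epsilon_1$. We show next that these changes impose the same cost on every deterministic algorithm.

## 5. Lower complexity bound

**Theorem 2.** There are absolute constants $c,C>0$ with the following property. Let $q\in[1,2]$ and $0<\epsilon_2\le\epsilon_1\le c$. Every deterministic algorithm that returns an $(\epsilon_1,\epsilon_2)$-first-order solution for all problems in $\mathcal C_q$ makes at least
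$$c\,\epsilon_1^{-3/2-1/q}\,\epsilon_2^{-3/2}$$
oracle calls on some problem in $\mathcal C_q$ with $n,m\le C\epsilon_2^{-5}$.

Together with Corollary 1, this shows that **the deterministic total complexity of $\mathcal C_q$ at accuracy $\epsilon$ is $\Theta(\epsilon^{-3-1/q})$.** The algorithm need not return a multiplier, and the multiplier in Definition 1 may be arbitrarily large.

Below, $C$ denotes an absolute constant that may change from line to line.

### 5.1. The hard instance

Fix $0<\eta_2\le\eta_1\le1/2$ and put
$$a=\eta_1\eta_2,\qquad N=\lceil1/\eta_1\rceil,\qquad K=\lceil1/a\rceil,\qquad W=\big\lceil\eta_2^{-1/2}\eta_1^{1/2-1/q}\big\rceil .$$
Then $W\ge2$, and direct substitution gives
$$W\eta_2\le2,\quad Na\le2\eta_2,\quad NKa^2\le4\eta_2,\quad N^{1/q-1/2}\le CW,\quad aW\sqrt K\,N^{1-1/q}\le C. \tag{7}$$

The instance has $N$ blocks of $K$ links, and crossing a link takes about $W$ calls. Each block has a gain in $[0,1]$. Giving all blocks gain one would produce a Jacobian of norm about $N^{1/q-1/2}$. Instead, clock variables move the large gains from block to block. The difficulty is to do this without creating approximate first-order solutions.

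*Links.* A link is a vector $w=(u,z)\in\mathbb R\times\mathbb R^W$. Write $z_0=u$. Let $\omega_0=\omega_W=W^{-1/2}$ and $\omega_j=1$ for $0<j<W$. For a gain $\chi\in[0,1]$, define
$$\mathcal L_\chi w=\frac zW+\chi Dw,\qquad (Dw)_j=\omega_j(\omega_jz_j-\omega_{j-1}z_{j-1}),\quad j=1,\dots,W .$$
Note that $\|D\|\le2$.

**Lemma 5 [Links].** The equation $\mathcal L_\chi(u,z)=b$ has a unique solution $z=Z(\chi,u,b)$, which is linear in $(u,b)$ and smooth in $\chi$. With $w=(u,Z)$:

(i) $\|Z\|\le W\|b\|+\sqrt\chi\,|u|$;

(ii) at fixed $(u,b)$, we have $\|\chi\,\partial_\chi Z\|\le3\|w\|$ and $\chi\,\partial_\chi\|w\|^2\le\sqrt\chi\,\|w\|^2$;

(iii) $Z(1,u,b)_W=\gamma(u+\beta(b))$, where $\gamma\in[1/6,1/2]$ and $\beta$ is a linear form with $|\beta(b)|\le6W\|b\|$.

Define the *reading* of a link by $\xi_\chi(w)=u+\beta(\mathcal L_\chi w)$. It is affine in $\chi$ and linear in $w$. Since $\xi_0(w)=u+\beta(z/W)$, Lemma 5(iii) gives
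$$\xi_1(w)=z_W/\gamma,\qquad |\xi_\chi(w)|\le7\|w\| . \tag{8}$$

*Clocks.* Fix a nondecreasing $C^\infty$ function $\theta$ with $\theta=0$ on $(-\infty,0]$ and $\theta=1$ on $[1,\infty)$. Put $\alpha=36\max\theta'\ge36$ and
$$\phi(s)=s-\int_0^s\theta(v-1)\,dv,\qquad \Gamma(s)=e^{-2(s-\phi(s))},\qquad \Pi(s)=e^{\alpha(1-e^{-s})}-1 .$$
Thus $\phi(s)=s$ for $s\le1$, $\phi(s)\le\min\{s,2\}$ and $0\le\phi'\le1$. Also $\Gamma=1$ on $[0,1]$ and $\Pi(0)=0$. For $s\ge0$,
$$\Gamma(s)\le e^{4-2s},\qquad -2\Gamma\le\Gamma'\le0,\qquad \Pi'=\alpha e^{-s}(1+\Pi)\ge13\,\theta'+2e^{2-s}\,\Pi . \tag{9}$$
In particular $\Pi\ge\theta$ on $[0,\infty)$. For clocks $t\in\mathbb R^N$ and $r=1,\dots,N$, set
$$n_r=\sum_{j<r}(1-\theta(t_j)),\qquad d_r=n_r+\sum_{j\ge r}\theta(t_j),\qquad \chi_r=\Gamma(d_r).$$

*Constraints and potential.* Block $r$ consists of the links $w_{ri}=(u_{ri},z_{ri})$, $i=1,\dots,K$. We collect them in $w_r$, and from now on $w=(w_1,\dots,w_N)$. Define
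$$B_{ri}(t,w)=\mathcal L_{\chi_r}w_{ri},\qquad \xi_{ri}=\xi_{\chi_r}(w_{ri})=u_{ri}+\beta(B_{ri}). \tag{10}$$
The range of $B$ carries the norm $\|b\|_{q,2}=(\sum_r\|b_r\|^q)^{1/q}$. With the convention $\xi_{r0}=a$, let
$$\begin{aligned}G_r={}&\sum_{i=1}^K\Big[-au_{ri}+\frac{\xi_{ri}^2}4+a^2\big(1-\theta(\xi_{r,i-1}/a)\big)\big(1+\sin(u_{ri}/a)\big)\Big]\\&-a^2\,\theta(\xi_{rK}/a)\big(1+\sin(t_r/a)\big)\end{aligned}$$
and $R_r=Ka^2+\|w_r\|^2$. By (8), $|G_r|\le13R_r$. Finally, define
$$\Phi(t,w)=\sum_{r=1}^N\Big[(1-\theta(n_r))\,G_r+\Pi(n_r)\,R_r+a^2\sin(t_r/a)-a\,\phi(t_r)\Big].$$

### 5.2. Properties of the instance

**Lemma 6 [Smoothness].** On any set $\{\|w\|\le R'\}$, the first and second derivatives of $\Phi$ and $B$ are bounded by a constant depending only on $R'$. Here the domain is Euclidean and the range of $B$ has the norm $\|\cdot\|_{q,2}$.

**Lemma 7 [Nearly feasible points].** There are absolute constants $C_0,R\ge1$ such that $\|B(t,w)\|_{q,2}\le\eta_2$ implies
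$$\Phi(t,w)-\Phi(0,0)\ge-(C_0-1)\eta_2 .$$
If also $\Phi(t,w)-\Phi(0,0)\le3\eta_2$, then $\|w\|\le R$.

The next lemma holds on every level set of $B$, so it also excludes solutions that exploit the feasibility tolerance.

**Lemma 8 [Descent direction].** If $t_N=0$, there is a vector $h$ with
$$J_B(t,w)h=0,\qquad \|h\|\le C(1+\|w\|),\qquad \langle\nabla\Phi(t,w),h\rangle\le-a/2 .$$

Order the coordinates block by block. Within block $r$ use the order
$$u_{r1},\ z_{r1},\ u_{r2},\ z_{r2},\ \dots,\ u_{rK},\ z_{rK},\ t_r,$$
with each $z_{ri}$ in its natural order. There are $P=N(K(W+1)+1)$ positions, and $t_N$ is the last. Give the row $(B_{ri})_j$ the position of $(z_{ri})_j$. Let $X_j$ and $Y_j$ be the subspaces of the domain and range of $B$ supported on the first $j$ positions.

**Lemma 9 [Zero-chain].** Let $j\ge0$, $x,v\in X_j$ and $y\in Y_j$. Then $\nabla\Phi(x)$ and $J_B(x)^Ty$ lie in $X_{j+1}$, while $B(x)$ and $J_B(x)v$ lie in $Y_{j+1}$.

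### 5.3. Proof of Theorem 2

*Step 1: a globally smooth problem.* Put $R_1=R+1$ and
$$S(w)=R_1\,\phi(\|w\|/R_1)\,\frac{w}{\|w\|},\qquad S(0)=0 .$$
This map is the identity for $\|w\|\le R_1$, and elsewhere $R_1\le\|S(w)\|\le2R_1$. Its first two derivatives are bounded by absolute constants. Add a scalar variable $\tau$ and define
$$f=-C_0\,\phi(-\tau/C_0),\qquad F_0=\Phi(t,S(w))-\Phi(0,0)-\eta_2\,\phi(\tau),\qquad \tilde B=B(t,S(w)).$$
All three vanish at the origin, and $f\ge-2C_0$. By Lemma 6, their first two derivatives are globally bounded by absolute constants.

The vector $S(w)$ is a multiple of $w$, and its Jacobian is a linear combination of $I$ and $ww^T$. Lemma 9 therefore remains valid for this problem if $\tau$ and $F_0$ are given position $0$.

*Step 2: there is no solution with $t_N=0$.* Suppose that $t_N=0$, $|F_0|\le\eta_2$ and $\|\tilde B\|_{q,2}\le\eta_2$. Since $\phi\le2$, Lemma 7 applied at $(t,S(w))$ gives $\|S(w)\|\le R$. Hence $\|w\|\le R$ and $S$ is the identity near $w$. The same lemma gives $\tau\ge\phi(\tau)\ge-C_0$, so $\partial_\tau f=1$.

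Take any multipliers $\lambda_0,\lambda$, and let $\varrho$ be the norm of $\nabla f+\lambda_0\nabla F_0+J_{\tilde B}^T\lambda$. The $\tau$-component of this vector is $1-\lambda_0\eta_2\phi'(\tau)$. If $\varrho\le1/2$, it follows that $\lambda_0\ge1/(2\eta_2)$. Taking the inner product with $(0,h)$, where $h$ comes from Lemma 8, gives
$$C(1+R)\,\varrho\ge\lambda_0a/2\ge\eta_1/4 .$$
In all cases, therefore, $\varrho\ge\eta_1/C$.

*Step 3: embedding in $\ell_q$.* We use Kashin's theorem [18]: there is an absolute $c_K\in(0,1]$ such that, for every $d$, some $d$-dimensional subspace of $\mathbb R^{2d}$ satisfies $\|y\|_1\ge c_K\sqrt{2d}\,\|y\|$ for all its vectors $y$.

Take $d=3P$, and let $A$ be $(2d)^{1/2-1/q}$ times a Euclidean isometry from $\mathbb R^d$ onto this subspace. Hölder's inequality gives
$$c_K\|y\|\le\|Ay\|_q\le\|y\| .$$
Let $U\in\mathbb R^{d\times P}$ and $U_1,\dots,U_N\in\mathbb R^{d\times KW}$ have orthonormal columns. In the variables $(\tau,\tilde x)\in\mathbb R^{1+d}$, substitute $(t,w)=U^T\tilde x$ and take the constraints
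$$F=\big(F_0,\ AU_1\tilde B_1,\ \dots,\ AU_N\tilde B_N\big).$$
For every choice of these matrices, Assumptions 1 and 2 hold with one absolute constant $C_1\ge1$. By Step 2, there is an absolute $c_1\in(0,1)$ such that no point with $t_N=0$ is a $(c_1\eta_1,c_1\eta_2)$-first-order solution.

Choose $\eta_i=C_1\epsilon_i/c_1$, which is admissible when $c$ is small enough, and divide $f$ and $F$ by $C_1$. The resulting problem lies in $\mathcal C_q$ and has $n,m\le C\epsilon_2^{-5}$. All its $(\epsilon_1,\epsilon_2)$-first-order solutions have $t_N\ne0$.

*Step 4: the resisting oracle.* We choose the columns while the algorithm runs. After receiving query $j$, choose column $j$ of $U$ orthogonal to the earlier columns and to the $\tilde x$-parts of all vectors $x,v$ queried so far. If position $j$ carries a row of block $r$, also choose the corresponding column of $U_r$. Make it orthogonal to the earlier columns of $U_r$ and to $A^Ty^{(r)}$ for all vectors $y$ queried so far, where $y^{(r)}$ is block $r$ of $y$. Each choice involves fewer than $3P=d$ conditions.

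All later columns obey the same orthogonality conditions. In the hidden coordinates, query $j$ is thus supported on positions at most $j-1$. By Lemma 9, its answer is supported on positions at most $j$. The answer is therefore determined by the columns already chosen, and agrees with the final instance.

If the algorithm stops after fewer than $P$ calls, treat its output as one more query and complete the matrices by the same rule. The output then has $t_N=0$ and is not a solution. A correct algorithm must therefore make at least
$$P\ge NKW\ge\eta_1^{-3/2-1/q}\,\eta_2^{-3/2}$$
calls. This proves the theorem. ∎

**Remark 3.** The hard instances have polynomial size. For fixed $q<2$, the Euclidean exponent $7/2$ therefore cannot be recovered by allowing factors polylogarithmic in $m$ and $n$.

## 6. Conclusions

Without a constraint qualification, the dimension-free deterministic complexity of problem (1) in the $\ell_q$ norm is $\Theta(\epsilon^{-3-1/q})$. A linearized penalty method attains it for every $q\in[1,2]$. The exponent is monotone in $q$, so no intermediate value is best in this model. Under Assumption 3, the same method has total exponent $5/2$ for all $q$; we do not claim that this last exponent is optimal. Our lower bound does not cover randomized algorithms.

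## Appendix

**Proof of Lemma 1.** The number $h_V(u)$ is the $\ell_q$ norm of the vector with entries $\mu$ and $\|(u_i,\sqrt{V_i})\|$. Hence $h_V$ is convex and $1$-Lipschitz in $\ell_q$. Its gradient is $y_V$, except when $q=1$ and $u_i=V_i=0$, where zero is a valid subgradient component. This proves (i).

For (ii), use $\|u\|_q\le h_0(u)\le h_V(u)$ and
$$h_V(u)\le\|u\|_q+h_V(0)\le\|u\|_q+\mu+\mu^{1-q}\sum_iV_i^{q/2}.$$

For (iii), first take scalars $u$, $V\ge0$ and $d\ne0$. Put $p=\sqrt{u^2+V}$ and $w=\sqrt{V+d^2}$. Consider the remainder
$$\mathcal R=(p^2+2ud+2d^2)^{q/2}-p^q-qp^{q-2}ud,$$
whose last term is zero if $p=0$.

- If $|d|\le p$, then $w\le\sqrt2\,p$. Concavity of $s^{q/2}$ gives $\mathcal R\le qp^{q-2}d^2\le\sqrt2\,qw^{q-2}d^2$.
- If $|d|>p$, then $w\le\sqrt2\,|d|$. Subadditivity and $2^q\le2q$ give $\mathcal R\le(2^q+q)|d|^q\le3\sqrt2\,qw^{q-2}d^2$.

Concavity also gives $w^q-V^{q/2}\ge\frac q2w^{q-2}d^2$. Thus $\mathcal R\le9(w^q-V^{q/2})$, which also holds for $d=0$.

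Sum over the coordinates, and use concavity of $s^{1/q}$ and $h_V\ge\mu$. This yields
$$h_{V+d^2}(u+d)\le h_V(u)+\langle y_V(u),d\rangle+E(V+d^2)-E(V).$$
Combining this with $H_V(u)\le H_V(u')+\langle y_V(u),u-u'\rangle$ proves (iii). ∎

**Proof of Lemma 2.** Let $A$ be a fixed matrix and let $\gamma_t$ be independent standard Gaussian variables. Coordinate $i$ of $A\sum_t\gamma_td_t$ is Gaussian with variance $\sum_t(Ad_t)_i^2$. Since $\mathbb E|\gamma_1|^q\ge(2/\pi)^{q/2}$ and $q\le2$,
$$\begin{aligned}\Big\|\Big(\sum_t(Ad_t)^2\Big)^{1/2}\Big\|_q&\le\sqrt{\frac\pi2}\,\Big(\mathbb E\Big\|A\sum_t\gamma_td_t\Big\|_q^q\Big)^{1/q}\\&\le\sqrt{\frac\pi2}\,\|A\|_{2\to q}\Big(\sum_t\|d_t\|^2\Big)^{1/2}.\end{aligned} \tag{11}$$

Let $\Lambda_t$ be the length of the path from $p_1$ to $p_t$. Group the indices by the value of $\lfloor L_F\Lambda_t/M_F\rfloor$. There are at most $1+L_F\Lambda/M_F$ groups, and each is an interval. In a group $I$ with first index $t_0$, write
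$$J_F(p_t)=J_F(p_{t_0})+\sum_{t_0<j\le t}\big(J_F(p_j)-J_F(p_{j-1})\big).$$
Over the whole group, the norms of the matrices on the right sum to at most $2M_F$. The expression $\|(\sum_tu_t^2)^{1/2}\|_q$ is a norm of the family $(u_t)$. By the triangle inequality and (11),
$$\Big\|\Big(\sum_{t\in I}(J_F(p_t)d_t)^2\Big)^{1/2}\Big\|_q\le3M_F\Big(\sum_{t\in I}\|d_t\|^2\Big)^{1/2}.$$
Raise this to the power $q$ and sum over the groups. Subadditivity of $s^{q/2}$ and Hölder's inequality give the bound with $1+L_F\Lambda/M_F$.

The bound with $m$ follows from $\sum_iV_i^{q/2}\le m^{1-q/2}(\sum_iV_i)^{q/2}$ and $\|J_F(p_t)d_t\|\le M_F\|d_t\|$. ∎

**Proof of Lemma 3.** Apply Lemma 1(iii) with $u=z_t+Jv_t$, $d=Jd_t$ and $u'=z_t$. Since $u+d=z_{t+1}$,
$$\begin{aligned}\bar Q_{t+1}-\bar Q_t&\le\langle g+J^T\lambda_t,v_{t+1}\rangle=-2LT^2\langle d_t,v_{t+1}\rangle\\&=-LT^2\big(\|v_{t+1}\|^2-\|v_t\|^2+\|d_t\|^2\big).\end{aligned}$$
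Summing, with $\bar Q_0=Q_k$, proves the first inequality. The second follows from Assumption 2 and Lemma 1(i). ∎

**Proof of Lemma 4.** Call an outer iteration *fast* if $\|v_{\bar t}\|\ge\nu$. In a fast iteration, $v_{\bar t}$ is the largest velocity, so $\|s_{\bar t}\|\le T\|v_{\bar t}\|$. By Lemma 3, before any reset $Q$ decreases by at least $LT^2\sum_t\|d_t\|^2$ plus
$$\frac L2T^2\|v_{\bar t}\|^2\ge\max\Big\{\frac{\epsilon^2}{8L},\ \frac\epsilon4\|s_{\bar t}\|\Big\}. \tag{12}$$
In any other iteration $\|s_{\bar t}\|\le\epsilon/(2L)$, and the decrease is at least $LT^2\sum_t\|d_t\|^2-\delta/8$. Such an iteration ends with termination or a reset.

Consider an *epoch*, that is, the iterations following the start or a reset, up to and including the next reset. Let $\mathcal D$ be the sum of $LT^2\|d_t\|^2$ over its inner steps and of the left-hand sides of (12) over its fast iterations. Only its last iteration can fail to be fast. Before the reset, $Q$ has therefore decreased by at least $\mathcal D-\delta/8$.

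In this epoch $\sum\|d_t\|^2\le\mathcal D/(LT^2)$. By (12), the path through its linearization points has length at most $4\mathcal D/\epsilon$. Put $\bar{\mathcal D}=\max\{\mathcal D,\delta\}$. Lemma 2 and (2) show that, just before the reset,
$$\begin{aligned}\rho E(V)&\le9\delta\Big(\frac{3M_F}\mu\Big)^q\Big(\frac{\kappa\bar{\mathcal D}}\delta\Big)^{1-q/2}\Big(\frac{\bar{\mathcal D}}{LT^2}\Big)^{q/2}\\&=9\bar{\mathcal D}\Big(\frac{3M_F}{T}\sqrt{\frac\rho{L\mu}}\,\kappa^{1/q-1/2}\Big)^q\le\frac{\bar{\mathcal D}}2 .\end{aligned}$$
A reset requires $\rho E(V)>\delta/2$, so $\mathcal D>\delta$. By Lemma 1(ii), the reset increases $Q$ by at most $\mathcal D/2$. The net decrease in the epoch is thus at least $3\mathcal D/8$.

By (12), the epoch has at most $1+8L\mathcal D/\epsilon^2\le9L\mathcal D/\epsilon^2$ iterations. Its average decrease is therefore at least $\epsilon^2/(24L)$ per iteration. The iterations before $k$ that belong to no completed epoch are all fast, and each decreases $Q$ by at least $\epsilon^2/(8L)$. ∎

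**Proof of Lemma 5.** The system is triangular in $z$ with positive diagonal, which gives existence, uniqueness and smoothness. With $\zeta_j=\omega_jz_j$,
$$\langle z,Dw\rangle=\sum_{j=1}^W\zeta_j(\zeta_j-\zeta_{j-1})\ge-\frac{\zeta_0^2}2=-\frac{u^2}{2W}.$$
Hence $\|z\|^2\le W\|b\|\|z\|+\chi u^2/2$, which implies (i).

Let $\mathcal Tb=Z(\chi,0,b)$, so that $\|\mathcal T\|\le W$. Differentiate the equation in $\chi$ and use $\chi Dw=b-z/W$. This gives
$$\chi\,\partial_\chi Z=\mathcal T(z/W-b)=(\mathcal T/W-I)z+Z(\chi,u,0).$$
The norm of this vector is at most $2\|z\|+|u|\le3\|w\|$. Its inner product with $z$ is at most $\sqrt\chi\,|u|\|z\|\le\frac12\sqrt\chi\,\|w\|^2$. This proves (ii).

For $\chi=1$ and $b=0$, the equations read $(1+1/W)\zeta_j=\zeta_{j-1}$ for $j<W$, and $2z_W=\sqrt W\zeta_{W-1}$. Thus $z_W=\gamma u$ with $\gamma=\frac12(1+1/W)^{-(W-1)}\in[1/6,1/2]$. Set $\beta(b)=Z(1,0,b)_W/\gamma$ and apply (i) to obtain (iii). ∎

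**Proof of Lemma 6.** A nonnegative function $\psi$ on $\mathbb R$ satisfies $\psi'^2\le2\psi\sup|\psi''|$. Applying this to $\theta$ and $1-\theta$ gives
$$\|\nabla n_r\|^2\le Cn_r,\qquad\|\nabla d_r\|^2\le Cd_r .$$
The Hessians of $n_r$ and $d_r$ are diagonal and bounded. On $[0,\infty)$, the first two derivatives of $\theta$ and $\Pi$ are $\mathcal O(e^{-s})$, and those of $\Gamma$ are $\mathcal O(e^{-2s})$. Hence $\theta(n_r)$ and $\Pi(n_r)$ have bounded values, gradients and Hessians, and
$$\chi_r+\|\nabla\chi_r\|+\|\nabla^2\chi_r\|\le Ce^{-d_r}.$$

For $r<r'$, each $j\in[r,r')$ contributes exactly $1$ to $d_r+d_{r'}$. If $r_0$ minimizes $d_r$, it follows that $d_r\ge|r-r_0|/2$. Consequently,
$$\sum_r\big(\chi_r+\|\nabla\chi_r\|+\|\nabla^2\chi_r\|\big)\le C. \tag{13}$$
The part $z/W$ of $B$ is linear, with operator norm at most $N^{1/q-1/2}/W\le C$ by (7). The first two derivatives of the remaining part are bounded by (13), since $\|b\|_{q,2}\le\sum_r\|b_r\|$.

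In the rest of the proof, $C$ may depend on $R'$. By (8) and (13), the map $(t,w)\mapsto\xi$ and its first two derivatives are bounded. It therefore suffices to treat $\xi$ as an independent variable in a bounded set.

Put $\varrho_r=R_r+\|\xi_r\|^2$, so that $\sum_r\varrho_r\le C$ by (7). The functions $G_r$ and $R_r$ depend only on $(t_r,w_r,\xi_r)$. Their values are at most $C\varrho_r$ in absolute value, and their gradients have norm at most $C\sqrt{\varrho_r}$. Their Hessians have norm at most $C$, because each row has a bounded number of bounded entries.

Take a unit direction $h$ with blocks $h_r$. By the product rule, the first two derivatives along $h$ of $\sum_r[(1-\theta(n_r))G_r+\Pi(n_r)R_r]$ are bounded by
$$C\sum_r\big(\varrho_r+\sqrt{\varrho_r}\,\|h_r\|+\|h_r\|^2\big)\le C .$$
The remaining terms of $\Phi$ have gradient of norm at most $2a\sqrt N\le C$ and a bounded diagonal Hessian. ∎

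**Proof of Lemma 7.** Put $b=B(t,w)$. By (10) and the inequality $-a\xi+\xi^2/4\ge\xi^2/8-2a^2$,
$$G_r\ge\tfrac18\|\xi_r\|^2-a\sum_i|\beta(b_{ri})|-4Ka^2 .$$
By Lemma 5(iii), Hölder's inequality and (7),
$$a\sum_{r,i}|\beta(b_{ri})|\le6aW\sqrt K\,N^{1-1/q}\|b\|_{q,2}\le C\eta_2 .$$
Moreover, $\Pi\ge\theta$, and the last two terms in each summand of $\Phi$ add up to at least $-3a$. Using (7) again,
$$\Phi(t,w)\ge\tfrac18\sum_r\min\{\|\xi_r\|,\|w_r\|\}^2-C\eta_2 . \tag{14}$$
Since $|\Phi(0,0)|\le CNKa^2\le C\eta_2$, the first assertion follows.

Under the additional hypothesis, the sum in (14) is at most $C\eta_2$. By (10),
$$\|u_r\|\le\min\{\|\xi_r\|,\|w_r\|\}+6W\|b_r\| .$$
Also $W\|b\|\le W\eta_2\le2$. Hence $\|u\|\le C$, and Lemma 5(i) gives $\|w\|\le2\|u\|+W\|b\|\le C$. ∎

**Proof of Lemma 8.** Let $b=B(t,w)$. By Lemma 5, the level set $\{B=b\}$ is parametrized by $(t,u)$. On this set $\xi_{ji}=u_{ji}+\beta(b_{ji})$, so the readings do not depend on the clocks. We take $h$ to be the velocity of a curve in this set, which ensures $J_Bh=0$.

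Let $r$ be the first index with $t_r<1$. It exists because $t_N=0$. For $j\le r$ we have $n_j=0$, so $\theta(n_j)=\Pi(n_j)=0$.

*Case 1: $\xi_{ri}<a$ for some $i$.* Take the first such $i$ and increase $u_{ri}$ at unit speed. Only this link moves, and $\|h\|\le2$ by Lemma 5(i). We have $\theta(\xi_{r,i-1}/a)=1$, and the term of $G_r$ containing $\theta(\xi_{ri}/a)$ is nonincreasing. Therefore
$$\langle\nabla\Phi,h\rangle\le-a+\xi_{ri}/2\le-a/2 .$$

*Case 2: $\xi_{ri}\ge a$ for all $i$.* Increase $t_r$ at unit speed and put $\vartheta=\theta'(t_r)\ge0$. By (9), $|\dot\chi_j|\le2\vartheta\chi_j$ for every $j$. Lemma 5(ii) gives $\|h\|\le C(1+\|w\|)$.

The summands of $\Phi$ with $j<r$ are constant along the curve. Since $\theta(\xi_{rK}/a)=1$, the two sine terms involving $t_r$ cancel, and summand $r$ has derivative $-a$.

For $j>r$, the function $G_j$ is constant along the curve, $\dot n_j=\dot d_j=-\vartheta$, and $0\le\dot\chi_j\le2\vartheta\chi_j$. Lemma 5(ii) and (9) give
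$$\dot R_j\le2\vartheta\sqrt{\chi_j}\,R_j\le2\vartheta e^{2-n_j}R_j .$$
Since $|G_j|\le13R_j$, the derivative of summand $j$ is at most
$$\vartheta R_j\big[13\,\theta'(n_j)-\Pi'(n_j)+2e^{2-n_j}\Pi(n_j)\big],$$
which is nonpositive by (9). Hence $\langle\nabla\Phi,h\rangle\le-a$. ∎

**Proof of Lemma 9.** The row of $B$ at position $l$ is a linear combination of the coordinates at positions $l-1$ and $l$. For $l\ge j+2$ it vanishes identically on $X_j$, which proves the claims for $B(x)$ and $J_B(x)v$. The coefficients of a row depend on a clock $t_r$ only through $\theta(t_r)$, and $\theta'(0)=0$. This proves the claim for $J_B(x)^Ty$.

Now take a coordinate of block $r$ at a position $l\ge j+2$. At $x$, this coordinate, its predecessor and all later coordinates vanish. In particular $t_r=\dots=t_N=0$, so $d_r=n_r$.

The partial derivatives with respect to this coordinate of all $n_{r'}$, $\chi_{r'}$ and $R_{r'}$ vanish. So does that of $a^2\sin(t_r/a)-a\phi(t_r)$. Only the derivative of $G_r$, multiplied by $1-\theta(n_r)$, remains. If $n_r\ge1$, this factor is zero.

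If $n_r<1$, then $\chi_r=1$, and (8) gives $\xi_{ri}=(z_{ri})_W/\gamma$. We check each type of coordinate.

- A coordinate $(z_{ri})_s$ with $s<W$ does not occur in $G_r$.
- For $(z_{ri})_W$, the derivative vanishes because $\xi_{ri}=0$ and $\theta'(0)=0$.
- For $u_{ri}$ with $i\ge2$, we have $\xi_{r,i-1}=0$, so the derivative is $-a+a\cos0=0$.
- For $t_r$, the derivative is $-a\,\theta(\xi_{rK}/a)=0$, because $\xi_{rK}=0$.
- The coordinate cannot be $u_{r1}$. For $r=1$ its position is $1<j+2$. For $r\ge2$ its predecessor is $t_{r-1}=0$, which forces $n_r\ge1$.

Thus $\nabla\Phi(x)\in X_{j+1}$. ∎

## References

[1] L. El Bourkhissi, I. Necoara, Convergence analysis of linearized $\ell_q$ penalty methods for nonconvex optimization with nonlinear equality constraints, arXiv:2503.08522, 2025.

[2] C. Cartis, N. I. M. Gould, Ph. L. Toint, On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming, *SIAM J. Optim.* 21, 2011.

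[3] D. Drusvyatskiy, C. Paquette, Efficiency of minimizing compositions of convex functions and smooth maps, *Math. Program.* 178, 2019.

[4] Q. Lin, R. Ma, Y. Xu, Complexity of an inexact proximal-point penalty method for constrained smooth non-convex optimization, *Comput. Optim. Appl.* 82, 2022.

[5] E. G. Birgin, J. L. Gardenghi, J. M. Martínez, S. A. Santos, Ph. L. Toint, Evaluation complexity for nonlinear constrained optimization using unscaled KKT conditions and high-order models, *SIAM J. Optim.* 26, 2016.

[6] F. Goyens, G. N. Grapiglia, Complexity of quadratic penalty methods with adaptive accuracy under a PL condition for the constraints, arXiv:2601.02134, 2026.

[7] S. Zuo, Q. Lin, W. Liu, Y. Xu, First-order smoothed exact-penalty methods for equality-constrained regularized nonconvex optimization, arXiv:2611.19887, 2026.

[8] B. Xin, Q. Deng, Optimal first-order methods for a class of structured Hölder-smooth problems, arXiv:2610.21595, 2026.

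[9] J. V. Burke, F. E. Curtis, H. Wang, J. Wang, Matrix-free solvers for exact penalty subproblems, arXiv:1402.1917, 2014.

[10] J. Duchi, E. Hazan, Y. Singer, Adaptive subgradient methods for online learning and stochastic optimization, *J. Mach. Learn. Res.* 12, 2011.

[11] M. Beiglböck, P. Siorpaes, Pathwise versions of the Burkholder–Davis–Gundy inequality, *Bernoulli* 21, 2015.

[12] G. Pisier, Grothendieck's theorem, past and present, *Bull. Amer. Math. Soc.* 49, 2012.

[13] H. Li, Z. Lin, Restarted nonconvex accelerated gradient descent: no more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity, *J. Mach. Learn. Res.* 24, 2023.

[14] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford, Lower bounds for finding stationary points I, *Math. Program.* 184, 2020.

[15] Y. Ouyang, Y. Xu, Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems, *Math. Program.* 185, 2021.

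[16] H. Sun, M. Hong, Distributed non-convex first-order optimization and information processing: lower complexity bounds and rate optimal algorithms, *IEEE Trans. Signal Process.* 67, 2019.

[17] W. Liu, Q. Lin, Y. Xu, Lower complexity bounds of first-order methods for affinely constrained composite non-convex problems, arXiv preprint, 2025.

[18] B. S. Kashin, Diameters of some finite-dimensional sets and classes of smooth functions, *Math. USSR Izv.* 11, 1977.
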